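\documentclass[a4paper,12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand*{\cF}{\mathcal{F}}
\newcommand*{\N}{\mathbb{N}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\bS}{\mathbb{S}}
\newcommand*{\Linfm}{L^{\infty-}}
\newcommand*{\Ltwop}{L^{2+}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{corollary}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[theo]{Example}
\newtheorem{remark}[theo]{Remark}

\title{The value of trading in both directions in order books with stochastic depth and resilience}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An investor who has to buy shares in an order book with random depth and resilience can often lower her costs by selling in between.
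We ask how large this effect can be.
In the discrete-time model of Ackermann, Kruse and Urusov, started without price deviation, we study the ratio of the minimal expected costs without and with intermediate sales.
Given a set of possible one-period changes of the book, we compute the worst-case ratio exactly, provided that these changes keep the costs strictly convex on every path, never increase the volume impact, and include arbitrarily slow recovery at constant depth.
The upper bound holds path by path, through an explicit rule that turns any strategy into a pure buying strategy.
For constant depth the worst-case ratio is $2$, and it tends to $9/8$ as the maximal recovery per period tends to zero.
Without these three restrictions, we bound the ratio uniformly in the horizon whenever two normalized conditional moments are bounded, and we give a sharp bound for predictable parameters.
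\end{abstract}

\section*{Introduction}

The liquidity of a financial market changes over time, and partly at random.
An investor with a large buy order can respond by speeding up or slowing down her purchases.
She may also find it profitable to sell some shares and to buy them back later.
This effect is called transaction-triggered price manipulation \cite{ASS}.
It can occur even if no round trip from an undisturbed book is profitable.
The literature offers many criteria for its absence.
In this work we ask how much it is worth when it is present.

We use the block-shaped order book model of Ackermann, Kruse and Urusov \cite{AKU}.
A trade of size $\xi_k$ at time $k\in\{0,\ldots,N\}$ moves the price by $\gamma_k\xi_k$, where $1/\gamma_k$ is the depth of the book.
Before the next trade, the deviation of the price from its unaffected level is multiplied by a resilience factor $\beta_{k+1}$.
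Both $(\beta_k)$ and $(\gamma_k)$ are positive adapted processes, and we write $\eta_k=\gamma_k/\gamma_{k-1}$.
Throughout, the initial deviation is zero and the assumptions of \cite{AKU} are in force.
The main one is $E[\beta_{k+1}^2/\eta_{k+1}|\cF_k]<1$.

Let $V$ be the minimal expected costs of buying one share when trading in both directions is allowed, and let $V^+$ be the minimal expected costs when sales are forbidden.
The value $V$ is given by an explicit recursion in \cite{AKU}.
The one-directional problem is harder, see \cite{FSU19}.
The two settings are compared qualitatively in \cite[Table~1]{AKU}.
We compare them through the ratio $V^+/V$, and obtain the following results.

\begin{enumerate}[(a)]
\item
Let $S$ be a set of pairs $(\beta,\eta)$ with $\beta^2<\eta$ and $\beta\le\eta$ that contains points $(b,1)$ with $b<1$ arbitrarily close to $1$.
Theorem~\ref{thm:main} expresses the supremum of $V^+/V$ over all models with $(\beta_k,\eta_k)\in S$ as an explicit minimum over one real variable.
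If this number is finite, a simple rule converts every execution strategy into a pure buying strategy and multiplies the costs by at most this number on every path.
The rule uses neither the probabilities nor any forecast.

\item
For constant depth and deterministic resilience it is known that $V^+=V$ \cite{AFS08}.
With stochastic resilience the worst-case ratio is $2$.
If $\beta_k\in[b,1)$ with $b\ge\frac12$, it is $1+\frac1{4b(1+b)}$, which tends to $\frac98$ as $b\to1$.
For stochastic depth with $\beta_k<1$ and $\beta_k\le\eta_k\le L$, where $L>1$, it is
$$
\Big(\sqrt L+\frac1{1+\sqrt L}\Big)^2
$$
(Proposition~\ref{prop:const}).

\item
In the full framework of \cite{AKU}, bounds on two normalized conditional moments give a bound on $V^+/V$ that does not depend on $N$.
For predictable parameters we find a sharp bound (Theorem~\ref{thm:general}).
It equals $2$ if $\beta_k\le\min\{1,\eta_k\}$, however strongly the depth fluctuates.
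In this class of books, therefore, a ratio above $2$ requires unpredictable changes of liquidity.
Finally, we drop the condition $\beta\le\eta$ in (a) and characterize the sets $S$ with a finite worst-case ratio (Corollary~\ref{cor:finite}).
We do not determine the exact ratio for these more general sets.
\end{enumerate}

Section~\ref{sec:setting} sets up the two control problems.
Section~\ref{sec:main} contains the formula for the worst-case ratio and the conversion rule.
In Section~\ref{sec:const} we evaluate the formula, and in Section~\ref{sec:general} we treat general and predictable parameters.
The extremal models are constructed in Appendix~\ref{app:proof}.

\subsection*{Extended literature discussion}

Order book models with transient impact go back to \cite{OW,AFS08,AFS10,PSS}.
The work on time-varying liquidity falls into two groups.
The first group studies one-directional trading, either with deterministic \cite{BF,FSU14} or with stochastic liquidity \cite{FSU19}.
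In \cite{FSU14} the restriction to one direction is derived from a spread that widens with trading.
The second group assumes zero spread and allows both directions.
Deterministic models of this kind are solved in \cite{AA} and \cite[Section~8]{FSU14}, and stochastic ones in \cite{AKU} and, in continuous time, in \cite{AKUc,AKUs,AKUr}.

The closest work to ours concerns the question of whether the two values coincide.
Criteria are given in \cite{ASS} for decay kernels, in \cite{AA,FSU14} for deterministically varying order books, and in \cite{PLE} for deterministically varying instantaneous and permanent impact.
Both problems are solved in \cite{BBF} for a time-homogeneous multiplicative model, and they are compared numerically in \cite{CGL} for nonlinear impact.
We are not aware of an earlier horizon-free bound on $V^+/V$ for time-varying order books that admit transaction-triggered manipulation, even in the deterministic case.

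Some of our tools are borrowed.
Writing costs and traded volume in terms of the deviation is standard, see, e.g., \cite{BF,AKUr}.
In Section~\ref{sec:general} we use martingales as dual variables (cf.\ \cite{BD}) and a running maximum as in \cite{BF}.
Trading up to half of a benchmark price is an idea familiar from prophet inequalities \cite{SC}.
The supremum taken in Appendix~\ref{app:proof} is in the spirit of the storage functions of \cite{W}.

\section{Two trade execution problems with stochastic depth and resilience}\label{sec:setting}

\paragraph{Mathematical formulation}
Let $N\in\N$ and let $(\Omega,\cF,(\cF_k)_{k=0}^N,P)$ be a filtered probability space with trivial $\cF_0$.
We write $E_k[\cdot]=E[\cdot|\cF_k]$, $\Linfm=\bigcap_{1\le p<\infty}L^p$ and $\Ltwop=\bigcup_{p>2}L^p$.
By H\"older's inequality, multiplication by an element of $\Linfm$ preserves both spaces.
Let $(\beta_k)_{k=1}^N$ and $(\gamma_k)_{k=0}^N$ be strictly positive adapted processes, and put
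$$
\eta_{k+1}=\frac{\gamma_{k+1}}{\gamma_k},\qquad
\alpha_k=1-E_k\Big[\frac{\beta_{k+1}^2}{\eta_{k+1}}\Big]\quad(k<N),\qquad \alpha_N=1.
$$
We call these data a \emph{model} if $\alpha_k>0$ a.s.\ and $\beta_k,\gamma_k,1/\gamma_k,1/\alpha_k\in\Linfm$ for all $k$.
These are the assumptions of \cite[Theorem~2.1]{AKU}.

A \emph{strategy} is an adapted process $\xi=(\xi_k)_{k=0}^N$ with $\xi_k\in\Ltwop$.
Its \emph{deviation} $D=(D_k)_{k=0}^N$ and its \emph{costs} are given by
$$
D_{0-}=0,\quad D_k=D_{k-}+\gamma_k\xi_k,\quad D_{(k+1)-}=\beta_{k+1}D_k,\qquad
C(\xi)=\sum_{k=0}^N\Big(D_{k-}+\frac{\gamma_k}2\xi_k\Big)\xi_k .
$$
Every adapted process in $\Ltwop$ is the deviation of exactly one strategy.
We call $\xi$ an \emph{execution strategy} if $\sum_k\xi_k=1$, and \emph{one-directional} if $\xi_k\ge0$ for all $k$.
Let $V$ be the infimum of $E[C(\xi)]$ over all execution strategies, and $V^+$ the infimum over the one-directional ones.
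By \cite[Theorem~2.1]{AKU} we have $V=\gamma_0Y_0$ with a number $Y_0\in(0,\frac12]$.
Hence $0<V\le V^+\le\gamma_0/2$.

Let $\bS=\{(\beta,\eta)\in(0,\infty)^2:\beta^2<\eta\}$.
For $S\subseteq\bS$, an \emph{$S$-model} is a model with $(\beta_k,\eta_k)\in S$ a.s.\ for all $k$.
The \emph{worst-case ratio} of $S$ is
$$
K(S)=\sup\frac{V^+}{V},
$$
where the supremum runs over all $S$-models, with arbitrary horizon and probability space.
Our results are stated in terms of the functions
$$
A(\beta,\eta)=\frac{\beta(\eta-\beta)}{\eta-\beta^2},\qquad
B(\beta,\eta)=\frac{(\eta-\beta)^2}{\eta-\beta^2}
$$
on $\bS$, and of their conditional counterparts, which are defined in every model:
$$
\bar A_k=\frac1{\alpha_k}E_k\Big[\frac{\beta_{k+1}(\eta_{k+1}-\beta_{k+1})}{\eta_{k+1}}\Big],\qquad
\bar B_k=\frac1{\alpha_k}E_k\Big[\frac{(\eta_{k+1}-\beta_{k+1})^2}{\eta_{k+1}}\Big],\qquad k<N.
$$
Expanding the numerators gives
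\begin{align}
A&=1+\frac{\beta-1}{1-\beta^2/\eta},& 2A+B&=1+\frac{\eta-1}{1-\beta^2/\eta},\label{eq:AB}\\
\bar A_k&=1+\frac{E_k[\beta_{k+1}]-1}{\alpha_k},& 2\bar A_k+\bar B_k&=1+\frac{E_k[\eta_{k+1}]-1}{\alpha_k}.\label{eq:ABbar}
\end{align}

\paragraph{Financial interpretation}
The investor buys one share and pays $C(\xi)$ on top of the unaffected price.
By scaling and symmetry, $V^+/V$ is the same for every order size and for sell orders.
The quantity $D_k/\gamma_k$ is the \emph{volume impact}, that is, the number of shares missing from the book after the trade at time $k$.
Over the next period the deviation is multiplied by $\beta_{k+1}$ and the volume impact by $\beta_{k+1}/\eta_{k+1}$.
Thus $\beta\le1$ means that the price impact does not grow by itself, and $\beta\le\eta$ means that the volume impact does not.
The latter holds automatically if resilience is modeled as a refilling of the book, as in \cite{PSS} and in model~V of \cite{AA}.
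By the next lemma, $\beta^2<\eta$ makes the costs strictly convex on every path.

\medskip
We put $p_N=q_N=1/\gamma_N$ and, for $k<N$,
$$
p_k=\frac1{\gamma_k}\Big(1-\frac{\beta_{k+1}}{\eta_{k+1}}\Big),\qquad
q_k=\frac1{\gamma_k}\Big(1-\frac{\beta_{k+1}^2}{\eta_{k+1}}\Big).
$$
For $k<N$ these variables are $\cF_{k+1}$-measurable.
In a $\bS$-model they satisfy
\begin{equation}\label{eq:pq}
\beta_{k+1}p_k=q_kA(\beta_{k+1},\eta_{k+1}),\qquad \gamma_{k+1}p_k^2=q_kB(\beta_{k+1},\eta_{k+1}),
\end{equation}
and in every model
\begin{equation}\label{eq:pqbar}
E_k[q_k]=\frac{\alpha_k}{\gamma_k},\qquad
E_k[\beta_{k+1}p_k]=\frac{\alpha_k}{\gamma_k}\bar A_k,\qquad
E_k[\gamma_{k+1}p_k^2]=\frac{\alpha_k}{\gamma_k}\bar B_k .
\end{equation}

\begin{lemma}\label{lem:basic}
(i) Every strategy satisfies $\sum_{k=0}^N\xi_k=\sum_{k=0}^Np_kD_k$ and $2C(\xi)=\sum_{k=0}^Nq_kD_k^2$.

(ii) Let $\zeta$ be one-directional with $\sum_k\zeta_k\ge1$.
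Then its \emph{truncation}, given by $\zeta'_k=\min\{\zeta_k,(1-\sum_{j<k}\zeta_j)^+\}$, is a one-directional execution strategy with $C(\zeta')\le C(\zeta)$.

(iii) In a deterministic model, $1/(2V)=\sum_{k=0}^Np_k^2/q_k$.
\end{lemma}

\begin{proof}
We have $\xi_k=(D_k-D_{k-})/\gamma_k$, and the costs of this trade are $(D_k^2-D_{k-}^2)/(2\gamma_k)$.
Summing over $k$ gives (i).
Claim (ii) holds because $C$ is a polynomial in the trades with nonnegative coefficients.
Claim (iii) follows from (i) and the Cauchy--Schwarz inequality, with equality for $D_k$ proportional to $p_k/q_k$ (cf.\ \cite[Corollary~3.2]{AKU}).
\end{proof}

\section{Characterization of the worst-case ratio}\label{sec:main}

We consider sets $S$ that allow arbitrarily slow recovery at constant depth:
\begin{description}
\item[(SR)] there are $b_j\in(0,1)$ with $b_j\to1$ and $(b_j,1)\in S$ for all $j\in\N$.
\end{description}

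\begin{theo}\label{thm:main}
Let $S\subseteq\bS$ satisfy (SR), and assume that $\beta\le\eta$ for all $(\beta,\eta)\in S$.
Then
\begin{equation}\label{eq:main}
K(S)=\inf_{\sigma}\,\max\bigg\{1+\sigma^2,\ \sup_S\Big(\sigma+\frac{A}{\sigma+\sqrt{\sigma^2-B}}\Big)^2\bigg\},
\end{equation}
where $\sigma$ runs over the positive reals with $\sigma^2\ge\sup_SB$, and $\inf\emptyset=\infty$.

If $K(S)<\infty$, the infimum is attained.
Let $\sigma$ be a minimizer and $\theta=\sqrt{K(S)}-\sigma$.
Then, in every $S$-model, rule~\eqref{eq:rule} below turns every execution strategy $\xi$ into a one-directional execution strategy $\tilde\xi$ with
$$
C(\tilde\xi)\le K(S)\,C(\xi)\quad\text{a.s.}
$$
\end{theo}

The upper bound comes from Proposition~\ref{prop:convert} below, and the proof is completed in Appendix~\ref{app:proof}.

We now describe the rule.
Fix $\sigma,\theta>0$, put $\lambda=\sigma+\theta$, and consider a model with $\beta_k\le\eta_k$ for all $k$, so that $p_k\ge0$.
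Let $\xi$ be an execution strategy with deviation $D$.
Define a one-directional strategy $\zeta$, together with its deviation $U$, recursively by
\begin{equation}\label{eq:rule}
\zeta_0=0,\qquad \zeta_{k+1}=\frac{p_k}{\sigma}\,(\lambda D_k-\theta U_k)^+,\quad k<N.
\end{equation}
Add the remainder $(1-\sum_k\zeta_k)^+$ to the last trade, and let $\tilde\xi$ be the truncation of the result.
Observe that $p_kD_k$ is the volume that flows back into the book between times $k$ and $k+1$ under $\xi$.
The rule waits until this inflow is known, and buys only if it is large compared with its own inflow $p_kU_k$.

The relevant region for the coefficients is
$$
\Pi(\sigma,\theta)=\big\{(a,b)\in[0,\infty)^2:\ b\le\sigma^2,\ a\le\theta\big(\sigma+\sqrt{\sigma^2-b}\big)\big\}.
$$

\begin{propo}\label{prop:convert}
Consider a model with $\beta_k\le\eta_k$ a.s.\ for all $k$.
Let $\sigma,\theta>0$ be such that $\lambda=\sigma+\theta$ satisfies $\lambda^2\ge1+\sigma^2$, and let $\xi$ be an execution strategy.

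(i) If it is an $S$-model and $(A,B)\in\Pi(\sigma,\theta)$ on $S$, then $C(\tilde\xi)\le\lambda^2C(\xi)$ a.s.

(ii) If $(\bar A_k,\bar B_k)\in\Pi(\sigma,\theta)$ a.s.\ for all $k<N$, then $E[C(\tilde\xi)]\le\lambda^2E[C(\xi)]$.
\end{propo}

\begin{proof}
For $(a,b)\in\Pi(\sigma,\theta)$ and $u,w\ge0$ we have
\begin{equation}\label{eq:elem}
2auw+bw^2\le(\sigma w+\theta u)^2 .
\end{equation}
Indeed, with $\tau=\sqrt{\sigma^2-b}$, the difference of the two sides is $(\tau w-\theta u)^2+2(\theta(\sigma+\tau)-a)uw$.

For $k<N$ put $w_k=(\lambda D_k-\theta U_k)^+/\sigma$.
Twice the costs of the trade $\zeta_{k+1}=p_kw_k$ equal
$$
c_k=2\beta_{k+1}p_kU_kw_k+\gamma_{k+1}p_k^2w_k^2 .
$$
The variables $U_k$ and $w_k$ are nonnegative and $\cF_k$-measurable.
On $\{w_k=0\}$ we have $c_k=0$, and on $\{w_k>0\}$ we have $\sigma w_k+\theta U_k=\lambda D_k$.
Hence \eqref{eq:elem}, combined with \eqref{eq:pq} or \eqref{eq:pqbar}, yields
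\begin{equation}\label{eq:step}
c_k\le\lambda^2q_kD_k^2\ \text{ in case (i)},\qquad
E_k[c_k]\le\lambda^2E_k[q_k]D_k^2\ \text{ in case (ii)}.
\end{equation}

It remains to bound the costs of the remainder.
Let $Q=\sum_k\zeta_k$.
Since $p_k\ge0$, Lemma~\ref{lem:basic}(i), applied to $\xi$ and to $\zeta$, gives
$$
\sigma Q\ge\sum_{k<N}p_k(\lambda D_k-\theta U_k)=\lambda\Big(1-\frac{D_N}{\gamma_N}\Big)-\theta\Big(Q-\frac{U_N}{\gamma_N}\Big).
$$
With $w=\gamma_N(1-Q)$ this reads $\lambda w+\theta U_N\le\lambda D_N$.
Moreover, $(1,1)\in\Pi(\lambda,\theta)$, because $\theta(\lambda+\sqrt{\lambda^2-1})\ge\theta(\lambda+\sigma)=\lambda^2-\sigma^2\ge1$.
We apply \eqref{eq:elem} with $\lambda$ in place of $\sigma$.
On $\{Q<1\}$, twice the additional costs of the remainder are therefore
$$
\frac{2U_Nw+w^2}{\gamma_N}\le\frac{(\lambda w+\theta U_N)^2}{\gamma_N}\le\lambda^2q_ND_N^2 .
$$
On $\{Q\ge1\}$ they vanish.
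Adding \eqref{eq:step} over $k<N$ and using Lemma~\ref{lem:basic}(i) and (ii), we obtain both claims.
\end{proof}

\begin{remark}[Other preferences]
The pathwise bound carries over to every monotone and positively homogeneous functional of $C(\xi)$.
In the situation of Theorem~\ref{thm:main}, forbidding sales thus also raises the minimal value at risk or expected shortfall of the impact costs by at most the factor $K(S)$.
\end{remark}

\begin{remark}[The role of (SR)]\label{rem:SR}
Condition (SR) is used only for the inequality ``$\ge$'' in \eqref{eq:main}, and it cannot be omitted there.
For constant depth and deterministic $\beta_k\in(0,1)$, the optimal deviation is a positive multiple of $(\frac1{1+\beta_1},\ldots,\frac1{1+\beta_N},1)$.
All entries are at least $\frac12$, while $\frac{\beta_k}{1+\beta_k}\le\frac12$.
So all trades are purchases, as is known from \cite{AFS08}.
Hence $K(\{(b,1)\})=1$, whereas the right-hand side of \eqref{eq:main} exceeds $1$.
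\end{remark}

\section{Books in which neither price nor volume impact grows}\label{sec:const}

Formula \eqref{eq:main} can be evaluated for the most natural sets.

\begin{propo}\label{prop:const}
(i) (Constant depth.) We have $K((0,1)\times\{1\})=2$ and
$$
K([b,1)\times\{1\})=
\begin{cases}
\dfrac2{1+b},& 0<b\le\frac12,\\[2ex]
1+\dfrac1{4b(1+b)},&\frac12\le b<1.
\end{cases}
$$

(ii) (Bounded losses of depth.) For $L>1$ and $S_L=\{(\beta,\eta):0<\beta<1,\ \beta\le\eta\le L\}$,
$$
K(S_L)=\Big(\sqrt L+\frac1{1+\sqrt L}\Big)^2 .
$$
\end{propo}

\paragraph{Discussion of Proposition~\ref{prop:const}}
With constant depth, an investor who knew the whole path of the resilience would never sell (Remark~\ref{rem:SR}).
Under uncertainty, sales allow her to undo a precautionary purchase.
We illustrate this with $\gamma_k\equiv1$ and the boundary values $\beta_k\in\{0,1\}$; Lemma~\ref{lem:models} gives the rigorous version.

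With probability $\varepsilon$, the book recovers completely in the first period and never again.
Otherwise it does not recover in the first period, but recovers completely in each of many later periods, so that late purchases are almost free.
Suppose that the investor buys $x$ at time $0$.
If she may sell, she reverses this trade at time $1$ in the second scenario and gets her costs back.
Her expected costs are $\frac\varepsilon2(x^2+(1-x)^2)$, with minimum $\frac\varepsilon4$.
If she may not sell, they are $\frac12x^2+\frac\varepsilon2(1-x)^2$, with minimum $\frac\varepsilon{2(1+\varepsilon)}$.
The ratio tends to $2$ as $\varepsilon\to0$.

The effect persists when the recovery is gradual.
For constant depth, a positive resilience rate bounded by $\bar\rho$, and trading at time distance $h$, we are in case (i) with $b=e^{-\bar\rho h}$.
As $h\to0$, the largest possible saving from intermediate sales tends to one ninth of $V^+$.
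In (ii) the constant grows like $L$, and it tends to $\frac94$ as $L\downarrow1$.
For $L=1$ the worst-case ratio is only $2$, by Corollary~\ref{cor:super} below.

\begin{proof}[Proof of Proposition~\ref{prop:const}]
(i) For $\eta=1$ we have $B=\frac{1-\beta}{1+\beta}$ and $2A=1-B$.
Put $y=\sigma+\sqrt{\sigma^2-B}$.
Then $2\sigma=y+B/y$, and so
$$
\Big(\sigma+\frac Ay\Big)^2=\frac14\Big(y+\frac1y\Big)^2=1+\frac14\Big(\frac1y-y\Big)^2 .
$$
If $y\ge1$, this is at most $1+\sigma^2$, because $y\le2\sigma$.
On $(0,1]$ it decreases in $y$.
On $[b,1)\times\{1\}$ the smallest value of $y$ is $y_*=\sigma+\sqrt{\sigma^2-B_*}$, where $B_*=\frac{1-b}{1+b}$.
Thus
$$
K([b,1)\times\{1\})=1+\min_{\sigma\ge\sqrt{B_*}}\Big(\max\Big\{\sigma,\ \frac12\Big(\frac1{y_*}-y_*\Big)\Big\}\Big)^2 .
$$
The first entry of the maximum increases in $\sigma$ and the second decreases.
Since $2\sigma=y_*+B_*/y_*$, the first is at least the second if and only if $y_*^2\ge\frac{1-B_*}2=\frac b{1+b}$.
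The range of $y_*^2$ is $[B_*,\infty)$.
For $b\le\frac12$ we have $B_*\ge\frac b{1+b}$, so the minimum is attained at $\sigma^2=B_*$.
For $b\ge\frac12$ it is attained where $y_*^2=\frac b{1+b}$.
This gives the two formulas.
For $(0,1)\times\{1\}$, the lower bound $2$ follows by letting $b\to0$, and the upper bound by choosing $\sigma=1$, for which $y\ge1$.

(ii) On $S_L$ we have $0\le A\le1$ by \eqref{eq:AB}, and $A+B=\eta\frac{\eta-\beta}{\eta-\beta^2}\le L$.
For $\sigma=\sqrt L$ it follows that
$$
\frac A{\sigma+\sqrt{\sigma^2-B}}\le\frac A{\sqrt L+\sqrt A}\le\frac1{\sqrt L+1}.
$$
The claimed constant is also at least $1+L$, because $2\sqrt L\ge1+\sqrt L$.
This proves ``$\le$''.

Conversely, $B(\beta,L)\to L$ as $\beta\to0$, so only $\sigma\ge\sqrt L$ is allowed in \eqref{eq:main}.
As $\beta\to1$, we have $A(\beta,L)\to1$ and $B(\beta,L)\to L-1$.
The supremum in \eqref{eq:main} is therefore at least $(\sigma+\frac1{\sigma+\tau})^2$, where $\tau=\sqrt{\sigma^2-L+1}\ge1$.
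The derivative of $\sigma+\frac1{\sigma+\tau}$ with respect to $\sigma$ is $1-\frac1{\tau(\sigma+\tau)}>0$.
So this expression is smallest at $\sigma=\sqrt L$, which proves ``$\ge$''.
\end{proof}

The constant $2$ remains valid for unbounded losses of depth, as long as $\gamma$ does not increase on average.
Here $\beta_k>1$ is allowed as well.

\begin{corollary}\label{cor:super}
In every model in which $(\gamma_k)$ is a supermartingale and $\beta_k\le\eta_k$ a.s.\ for all $k$, we have $V^+\le2V$.
The constant is best possible.
\end{corollary}

\begin{proof}
We have $\bar A_k\ge0$, and $2\bar A_k+\bar B_k\le1$ by \eqref{eq:ABbar}.
With $\tau=\sqrt{1-\bar B_k}\in[0,1]$ we get $\bar A_k\le\tau^2/2\le(1+\tau)/4$.
Hence Proposition~\ref{prop:convert}(ii) applies with $\sigma=1$ and $\theta=\sqrt2-1$.
Sharpness follows from Proposition~\ref{prop:const}(i).
\end{proof}

\section{General and predictable liquidity parameters}\label{sec:general}

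We now drop the condition $\beta_k\le\eta_k$, which fails, for instance, for lognormal depth and constant resilience.
For $r\ge0$ and $s\ge1$ put
$$
\kappa(r,s)=1+(2r+1)(2s-1)=2(s-r+2rs).
$$

\begin{theo}\label{thm:general}
Let $r\ge0$, $s\ge1$ and $\delta>0$.

(i) In every model with $-r\le\bar A_k\le s$ and $\bar B_k\le\delta$ a.s.\ for all $k<N$,
$$
V^+\le\kappa(r+\varepsilon,s+\varepsilon)\,V,\qquad\text{where }\varepsilon=2\sqrt{\delta(\delta+\max\{r,s\})}.
$$

(ii) In every model in which $\beta_k$ and $\gamma_k$ are $\cF_{k-1}$-measurable and $-r\le\frac{\eta_k-\beta_k}{\eta_k-\beta_k^2}\le s$ a.s.\ for all $k\ge1$,
$$
V^+\le\kappa(r,s)\,V .
$$

(iii) Neither in (i) nor in (ii) can the constant be replaced by a number smaller than $\kappa(r,s)$, even for deterministic models.
\end{theo}

\begin{corollary}\label{cor:finite}
Let $S\subseteq\bS$ satisfy (SR).
Then $K(S)<\infty$ if and only if
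\begin{equation}\label{eq:finite}
\sup_{(\beta,\eta)\in S}\frac{|\beta-1|+|\eta-1|}{1-\beta^2/\eta}<\infty .
\end{equation}
\end{corollary}

Both results are proved in Subsection~\ref{subsec:proofs}.

\paragraph{Discussion}
The bound in (ii) is sharp, and the bound in (i) becomes sharp as $\delta\to0$.
For $r=0$ and $s=1$, the inequalities assumed in (ii) say that $\beta_k\le\min\{1,\eta_k\}$, and $\kappa(0,1)=2$.
Compare this with $K(S_L)$, which is unbounded in $L$.
In such books, knowing the parameters one period ahead is enough to limit the advantage of selling to a factor $2$.

\begin{ex}
Suppose that $(\beta_{k+1},\eta_{k+1})$ is independent of $\cF_k$ and that $E[\beta_k]$, $E[\eta_k]$ and $E[\beta_k^2/\eta_k]<1$ do not depend on $k$.
By \eqref{eq:ABbar}, $\bar A_k$ and $\bar B_k$ are constants, so $V^+/V$ is bounded in $N$.
By \cite[Proposition~3.4]{AKU}, for fixed $\gamma_0$ we have $V\to0$ as $N\to\infty$ if and only if $E[\eta_k]\le1$.
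The same criterion therefore holds for $V^+$, and the two values decay at the same order.

In particular, let $\beta_k=e^{-\rho h}$, and let $\gamma_k$ be the value at time $kh$ of a geometric Brownian motion with drift $\mu$ and volatility $\nu$, where $2\rho+\mu-\nu^2>0$.
Then $E[\eta_k]=e^{\mu h}$ and $\alpha_k=1-e^{-(2\rho+\mu-\nu^2)h}$ for $k<N$.
By \eqref{eq:ABbar}, $V^+/V$ is bounded uniformly in $N$ and in $h\in(0,1]$.
\end{ex}

Table~\ref{tab} collects the sharp constants.

\begin{table}[!htb]
\caption{The supremum of $V^+/V$ over all models with the stated properties.}\label{tab}
\centering\footnotesize
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|l|c|l|}
\hline
Restrictions & Parameters & Supremum & Reason\\
\hline
$\eta_k=1$, $\beta_k<1$ & deterministic & $1$ & \cite{AFS08}\\
$\eta_k=1$, $\frac12\le b\le\beta_k<1$ & stochastic & $1+\frac1{4b(1+b)}$ & Proposition~\ref{prop:const}\\
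$\eta_k=1$, $\beta_k<1$ & stochastic & $2$ & Proposition~\ref{prop:const}\\
$\beta_k\le\eta_k$, $E_{k-1}[\eta_k]\le1$ & stochastic & $2$ & Corollary~\ref{cor:super}\\
$\beta_k\le\min\{1,\eta_k\}$ & deterministic or predictable & $2$ & Theorem~\ref{thm:general}\\
$\beta_k<1$, $\beta_k\le\eta_k\le L$, $L>1$ & stochastic & $\big(\sqrt L+\frac1{1+\sqrt L}\big)^2$ & Proposition~\ref{prop:const}\\
$\beta_k<1$, $\beta_k\le\eta_k$ & stochastic & $\infty$ & let $L\to\infty$\\
\hline
\end{tabular}
\end{table}

\subsection{Proofs of Theorem~\ref{thm:general} and Corollary~\ref{cor:finite}}\label{subsec:proofs}

For adapted processes $f,g$ in $\Ltwop$ let $\langle f,g\rangle=E\big[\sum_{k=0}^N\frac{\alpha_k}{\gamma_k}f_kg_k\big]$, and denote the associated norm by $\|\cdot\|$.
To a bounded nonnegative martingale $M$ we attach the processes $v$ and $U$ in $\Linfm$ given by $v_N=M_N$, $U_0=M_0$ and
$$
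v_k=\frac{\gamma_k}{\alpha_k}E_k[M_{k+1}p_k],\qquad
U_{k+1}=\max\{\beta_{k+1}U_k,M_{k+1}\},\qquad k<N.
$$
Then $0\le M\le U$.
By Lemma~\ref{lem:basic}(i), every strategy $\xi$ with deviation $D$ satisfies
\begin{equation}\label{eq:hilbert}
2E[C(\xi)]=\|D\|^2,\qquad
E\Big[\sum_kM_k\xi_k\Big]=E\Big[M_N\sum_k\xi_k\Big]=\langle D,v\rangle .
\end{equation}

\begin{lemma}\label{lem:dual}
Let $r\ge0$ and $s\ge1$.
Suppose that, for every bounded nonnegative martingale $M$,
\begin{equation}\label{eq:ball}
\Big\|v-\frac{s-r}2\,U\Big\|\le\frac{s+r}2\,\|U\| .
\end{equation}
Then $V^+\le\kappa(r,s)V$.
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(r,s)$.
The strategy $\zeta$ with deviation $U$ is one-directional, and $\zeta_k>0$ only if $U_k=M_k$.
Hence $C(\zeta)\le\sum_kU_k\zeta_k=\sum_kM_k\zeta_k$, and \eqref{eq:hilbert} gives
\begin{equation}\label{eq:U}
\|U\|^2\le2\langle U,v\rangle .
\end{equation}
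Squaring \eqref{eq:ball} and using \eqref{eq:U}, we get
\begin{equation}\label{eq:v}
\|v\|^2\le(s-r)\langle U,v\rangle+rs\|U\|^2\le\frac\kappa2\langle U,v\rangle .
\end{equation}

We now choose $M$.
For $Z\in L^4(\cF_N)$ let $F(Z)$ be the infimum of $E[C(\xi)]$ over the one-directional strategies with $\sum_k\xi_k\ge Z$.
The function $F$ is nondecreasing, and it is convex by \eqref{eq:hilbert}.
Buying $Z^+$ at time $N$ shows that $0\le F(Z)\le\frac12E[\gamma_NZ^2]$, so $F$ is bounded on bounded subsets of $L^4$.
It is therefore continuous and has a subgradient $G\in L^{4/3}(\cF_N)$ at $Z=1$.
By Lemma~\ref{lem:basic}(ii) and scaling, $F(t)=t^2V^+$ for constants $t>0$.
This implies $E[G]=2V^+$, and monotonicity implies $G\ge0$.
The subgradient inequality becomes
$$
F(Z)\ge E[GZ]-V^+,\qquad Z\in L^4(\cF_N).
$$

Let $j\in\N$ and $M_k=E_k[G\wedge j]$.
Applying this inequality to the total volume of $\zeta/2$, we find
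$$
\frac18\|U\|^2=E[C(\zeta/2)]\ge\frac12E\Big[M_N\sum_k\zeta_k\Big]-V^+=\frac12\langle U,v\rangle-V^+ .
$$
Together with \eqref{eq:U} this yields $\langle U,v\rangle\le4V^+$, and then $\|v\|^2\le2\kappa V^+$ by \eqref{eq:v}.
For every execution strategy, \eqref{eq:hilbert} gives $E[M_N]=\langle D,v\rangle\le\|D\|\|v\|$.
Hence $(E[G\wedge j])^2\le4\kappa VV^+$.
As $j\to\infty$, the left-hand side tends to $4(V^+)^2$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(i) Put $\bar A_N=1$ and $a=\max\{r,s\}$.
Let $M$ be a bounded nonnegative martingale, and let $\chi$ be the strategy with deviation $M$.
We have $\sum_kM_k\chi_k=C(\chi)+\frac12\sum_k\gamma_k\chi_k^2$.
By \eqref{eq:hilbert} it follows that $E[\sum_k\gamma_k\chi_k^2]\le2\langle M,v\rangle$.
For $k<N$, \eqref{eq:pqbar} gives
$$
\frac{\alpha_k}{\gamma_k}(v_k-\bar A_kM_k)=E_k[(M_{k+1}-\beta_{k+1}M_k)p_k]=E_k[\gamma_{k+1}\chi_{k+1}p_k].
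$$
By the Cauchy--Schwarz inequality and \eqref{eq:pqbar}, we obtain $\frac{\alpha_k}{\gamma_k}(v_k-\bar A_kM_k)^2\le\bar B_kE_k[\gamma_{k+1}\chi_{k+1}^2]$.
Since $v_N=\bar A_NM_N$, summation yields
$$
\|v-\bar AM\|^2\le2\delta\|M\|\|v\| .
$$
Consequently $\|v\|^2\le\|v-\bar AM\|^2+2\langle\bar AM,v\rangle\le2(\delta+a)\|M\|\|v\|$.
Thus $\|v\|\le2(\delta+a)\|M\|$, and so $\|v-\bar AM\|\le\varepsilon\|M\|\le\varepsilon\|U\|$.
Moreover, $-rU\le\bar AM\le sU$, which gives $\|\bar AM-\frac{s-r}2U\|\le\frac{s+r}2\|U\|$.
By the triangle inequality, \eqref{eq:ball} holds with $(r+\varepsilon,s+\varepsilon)$ in place of $(r,s)$, and Lemma~\ref{lem:dual} applies.

(ii) Here $v_k=\frac{\eta_{k+1}-\beta_{k+1}}{\eta_{k+1}-\beta_{k+1}^2}M_k$ for $k<N$.
Hence $-rU\le v\le sU$, which implies \eqref{eq:ball}.

(iii) For $t\in\R$ and small $x>0$ let
$$
\beta(t,x)=\frac{1-x}{1-tx},\qquad \eta(t,x)=\frac{1-x}{(1-tx)^2}.
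$$
At this point of $\bS$ we have $1-\beta^2/\eta=x$ and $1-\beta/\eta=tx$.
So $\frac{\eta-\beta}{\eta-\beta^2}=t$, $A=t\beta$ and $B=t^2x\eta$.
Note that $\log\eta(t,x)=(2t-1)x+O(x^2)$.
For small $x$ we can therefore choose $x'>0$ with $\eta(s,x)\eta(-r,x')=1$, in such a way that $x'/x\to\frac{2s-1}{2r+1}$ as $x\to0$.

Let $N=2n$ and $\gamma_0=1$.
Let $(\beta_k,\eta_k)$ be the point with arguments $(s,x)$ for odd $k$, and the point with arguments $(-r,x')$ for even $k$.
With $y=x'/\eta(s,x)$ we have $p_N=q_N=1$ and, for $0\le j<n$,
$$
q_{2j}=x,\quad p_{2j}=sx,\quad q_{2j+1}=y,\quad p_{2j+1}=-ry .
$$
Lemma~\ref{lem:basic}(iii) gives $1/(2V)=1+n(s^2x+r^2y)$.
Since $\beta(s,x)\ge1$, every one-directional execution strategy satisfies $D_{2j+1}\ge D_{2j}\ge0$.
By Lemma~\ref{lem:basic}(i),
$$
1\le D_N+(sx-ry)\sum_{j<n}D_{2j},\qquad 2C(\xi)\ge D_N^2+(x+y)\sum_{j<n}D_{2j}^2 .
$$
The Cauchy--Schwarz inequality yields $1/(2V^+)\le1+n(sx-ry)^2/(x+y)$.
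As $x\to0$ we have $y/x\to\frac{2s-1}{2r+1}$ and $(sx-ry)/x\to\frac{r+s}{2r+1}>0$.
Hence
$$
\liminf_{n\to\infty}\frac{V^+}V\ge\frac{(s^2x+r^2y)(x+y)}{(sx-ry)^2}=1+\frac{xy(r+s)^2}{(sx-ry)^2}\ \longrightarrow\ \kappa(r,s)\qquad(x\to0).
$$
These models satisfy the assumptions of (ii).
For small $x$ they also satisfy $\bar B_k\le\delta$ and $-r\le\bar A_k\le s\beta(s,x)$.
If $s=1$, then $\beta(s,x)=1$ and the assumptions of (i) hold.
If $s>1$, we carry out the construction with $s'\in[1,s)$ in place of $s$ and let $s'\to s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
By \eqref{eq:AB}, condition \eqref{eq:finite} holds if and only if $A$ and $B$ are bounded on $S$.
In this case \eqref{eq:pq}, \eqref{eq:pqbar} and $q_k>0$ show that $\bar A_k$ and $\bar B_k$ obey the same bounds in every $S$-model.
Then $K(S)<\infty$ by Theorem~\ref{thm:general}(i).

Conversely, let $K=K(S)<\infty$.
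By Theorem~\ref{thm:main}, $A$ and $B$ are bounded on $S\cap\{\beta\le\eta\}$.
Let $(\beta,\eta)\in S$ with $\beta>\eta$.
Then $\eta<\beta<1$.
Consider the model with $\beta_k=\beta$ and $\gamma_k=\eta^{k-N}$.
Here $p_k<0$ for $k<N$, so every one-directional execution strategy has $D_N\ge1$, and $2V^+\ge1$.
On the other hand, $1/(2V)=1+B\sum_{j=0}^{N-1}\eta^j$ by Lemma~\ref{lem:basic}(iii) and \eqref{eq:pq}.
Letting $N\to\infty$, we get $B\le K(1-\eta)\le K$.
With $\alpha=1-\beta^2/\eta$ we have $B=\alpha A^2\eta/\beta^2\ge\alpha A^2$, and $1-\eta\le\alpha(1+2|A|)$ by \eqref{eq:AB}.
Thus $A^2\le K(1+2|A|)$, which bounds $|A|$.
\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

The extremal models have a single illiquid scenario.
In the first $n$ periods the market can leave this scenario, and it does so through a period with almost no recovery, followed by a long liquid phase.

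\begin{lemma}\label{lem:models}
Let $S\subseteq\bS$ satisfy (SR).
Let $n\in\N$, and for $k=1,\ldots,n$ let $(\hat\beta_k,\hat\eta_k)\in S$ and $m_k\in[1,\infty)$.
Put $W_k=\prod_{j=1}^k m_j/\hat\eta_j$.
Then $K(S)\ge\Sigma/\Sigma^+$, where
$$
\Sigma=W_n+\sum_{k=1}^nW_kB(\hat\beta_k,\hat\eta_k),\qquad
\Sigma^+=W_n+\sum_{k=1}^nW_k\frac{(\hat\eta_k-\hat\beta_k)^2}{m_k\hat\eta_k-\hat\beta_k^2}.
$$
\end{lemma}

\begin{proof}
For $0\le k\le n$ let $\pi_k=\prod_{j=1}^km_j^{-1}$ and $g_k=\prod_{j=1}^k\hat\eta_j$, so that $W_k=1/(\pi_kg_k)$.
Put $\pi_{n+1}=\pi_n$.
Fix $\ell\in\N$ and $b,c\in(0,1)$ with $(b,1),(c,1)\in S$, and let $N=n+\ell$.
Let $T$ take values in $\{1,\ldots,n,\infty\}$, with $P(T>k)=\pi_k$ for $k\le n$, and let $\cF_k$ be generated by the events $\{T=j\}$, $j\le k$.
Set $\gamma_0=1$ and
$$
(\beta_k,\eta_k)=
\begin{cases}
(\hat\beta_k,\hat\eta_k)&\text{if }k\le n\text{ and }k<T,\\
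(c,1)&\text{if }k=T,\text{ or if }k>n\text{ and }T=\infty,\\
(b,1)&\text{if }k>T.
\end{cases}
$$
This is an $S$-model on a finite probability space.
Write $\hat p_n=\hat q_n=1/g_n$ and, for $k<n$,
$$
\hat p_k=\frac1{g_k}\Big(1-\frac{\hat\beta_{k+1}}{\hat\eta_{k+1}}\Big),\qquad
\hat q_k=\frac1{g_k}\Big(1-\frac{\hat\beta_{k+1}^2}{\hat\eta_{k+1}}\Big).
$$

\emph{Lower bound for $V^+$.}
Let $\xi$ be a one-directional execution strategy, and let $x_k$ be the value of $\xi_k$ on $\{T=\infty\}$.
For $k<n$ the event $\{T>k\}$ is an atom of $\cF_k$, and we denote the value of $D_k$ on it by $d_k$.
Put $d_n=\hat\beta_nd_{n-1}+g_n(x_n+\ldots+x_N)$.
Lemma~\ref{lem:basic}(i) with horizon $n$ gives $\sum_{k=0}^n\hat p_kd_k=1$.

On $\{T=\infty\}$ we have $D_{k-}\ge c^\ell\big(\hat\beta_nd_{n-1}+g_n\sum_{j=n}^{k-1}x_j\big)$ for all $k\ge n$.
On this event the trades at times $n,\ldots,N$ therefore cost at least $c^\ell(d_n^2-\hat\beta_n^2d_{n-1}^2)/(2g_n)$.
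All trades have nonnegative costs, so we may discard those made at times $k\ge T$.
This gives
$$
2E[C(\xi)]\ge c^\ell\Big(d_0^2+\sum_{k=1}^n\pi_k\frac{d_k^2-\hat\beta_k^2d_{k-1}^2}{g_k}\Big)=c^\ell\sum_{k=0}^nh_kd_k^2,
$$
where $h_n=\pi_n/g_n$ and $h_k=\frac{\pi_{k+1}}{g_k}\big(m_{k+1}-\hat\beta_{k+1}^2/\hat\eta_{k+1}\big)>0$ for $k<n$.
Since $\sum_{k=0}^n\hat p_k^2/h_k=\Sigma^+$, the Cauchy--Schwarz inequality yields $2V^+\ge c^\ell/\Sigma^+$.

\emph{Upper bound for $V$.}
We have $\sum_{k=0}^n\hat p_k^2/(\pi_{k+1}\hat q_k)=\Sigma$.
Hence the numbers $e_k=\hat p_k/(\Sigma\pi_{k+1}\hat q_k)$ satisfy
$$
\sum_{k=0}^n\hat p_ke_k=1,\qquad \sum_{k=0}^n\pi_{k+1}\hat q_ke_k^2=\frac1\Sigma .
$$
We define a strategy through its deviation.
For $k\le n$ let $D_k=e_k$ on $\{T>k\}$.
On $\{T=\infty\}$ there are no trades after time $n$.
On this event the total volume is then $1$, and $\sum_{k\ge n}q_kD_k^2=\hat q_ne_n^2$.
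On $\{T=j\}$ let $D_j=\ldots=D_N=z_j$, where $z_j$ is chosen so that the total volume is $1$, that is,
$$
\sum_{k<j}p_ke_k+z_j\,\frac{(N-j)(1-b)+1}{g_{j-1}}=1 .
$$
Then $z_j=O(1/\ell)$, and $\sum_{k\ge j}q_kD_k^2=O(1/\ell)$ on $\{T=j\}$.
Here and below the implied constants do not depend on $c$ and $\ell$.
For $k<n$ we have $q_k=\hat q_k$ on $\{T>k+1\}$ and $q_k=(1-c^2)/g_k$ on $\{T=k+1\}$.
Lemma~\ref{lem:basic}(i) now gives
$$
2V\le\frac1\Sigma+O(1-c)+O(1/\ell).
$$
We keep $b$ fixed, let $c\to1$ along the sequence in (SR), and then let $\ell\to\infty$.
This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.}
Let $\sigma$ be allowed in \eqref{eq:main}, and suppose that the maximum there has a finite value $\lambda^2$, with $\lambda>0$.
Then $\theta=\lambda-\sigma$ is positive, $\lambda^2\ge1+\sigma^2$, and $(A,B)\in\Pi(\sigma,\theta)$ on $S$.
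Proposition~\ref{prop:convert}(i) gives $C(\tilde\xi)\le\lambda^2C(\xi)$ in every $S$-model, and hence $K(S)\le\lambda^2$.

\emph{Lower bound.}
It remains to assume $K=K(S)<\infty$ and to find an allowed $\sigma$ for which the maximum in \eqref{eq:main} is at most $K$.
All assertions then follow from the first part of the proof.

To a finite sequence $(\hat\beta_k,\hat\eta_k,m_k)_{k=1}^n$ as in Lemma~\ref{lem:models} we assign the number
$$
\Phi=\frac1{W_n}\sum_{k=1}^nW_k\Big(B(\hat\beta_k,\hat\eta_k)-K\frac{(\hat\eta_k-\hat\beta_k)^2}{m_k\hat\eta_k-\hat\beta_k^2}\Big),
$$
and to the empty sequence the number $\Phi=0$.
The inequality $\Sigma\le K\Sigma^+$ of Lemma~\ref{lem:models} says that $\Phi\le K-1$.
Define $\sigma\ge0$ by $\sigma^2=\sup\Phi$, where the supremum runs over all finite sequences.
Then
\begin{equation}\label{eq:first}
1+\sigma^2\le K .
\end{equation}

Fix $(\beta,\eta)\in S$ and $m\ge1$.
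Appending $(\beta,\eta,m)$ to a sequence changes $\Phi$ into $\frac\eta m\Phi+B-K\frac{(\eta-\beta)^2}{m\eta-\beta^2}$.
Taking the supremum over all sequences, we obtain
\begin{equation}\label{eq:bellman}
\frac\eta m\sigma^2+B-K\frac{(\eta-\beta)^2}{m\eta-\beta^2}\le\sigma^2 .
\end{equation}
Letting $m\to\infty$ shows that $B\le\sigma^2$ on $S$.
In particular $\sigma>0$, because $B(b,1)>0$ for $b<1$.
So $\sigma$ is allowed in \eqref{eq:main}.

Put $\tau=\sqrt{\sigma^2-B}$ and $f=\sigma+A/(\sigma+\tau)$.
We have to show that $f^2\le K$.
If $\beta=\eta$, then $f=\sigma$ and this follows from \eqref{eq:first}.
Let $\beta<\eta$.
Since $A=\frac{\beta}{\eta-\beta}B$ and $B=\sigma^2-\tau^2$, we have
$$
f=\frac{\eta\sigma-\beta\tau}{\eta-\beta}.
$$
Inequality \eqref{eq:bellman} can be rearranged as
$$
K(\eta-\beta)^2\ge\Big(\frac\eta m\sigma^2-\tau^2\Big)(m\eta-\beta^2)=(\eta\sigma-\beta\tau)^2-\frac\eta m(m\tau-\beta\sigma)^2 .
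$$
If $\tau=0$, we let $m\to\infty$.
If $0<\tau\le\beta\sigma$, we choose $m=\beta\sigma/\tau\ge1$.
In both cases we get $K\ge f^2$.

Finally, suppose that $\tau>\beta\sigma$.
Then $2\beta\sigma<2\tau\le\sigma+\tau$, and therefore
$$
f^2-\sigma^2=\frac A{\sigma+\tau}\cdot\frac{2\eta\sigma-\beta(\sigma+\tau)}{\eta-\beta}
=\frac1{\eta-\beta^2}\Big(\eta\,\frac{2\beta\sigma}{\sigma+\tau}-\beta^2\Big)<1 .
$$
By \eqref{eq:first}, $f^2\le K$ in this case as well.
\end{proof}

\end{document}
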